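\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Heavy Traffic Formula for Gale-Shapley Allocation\\ in One-dimensional Service Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider users and capacitated servers on a line, allocated by the Gale-Shapley (\emph{GS}) policy, which repeatedly pairs mutually nearest users and servers. Unidirectional policies such as Move to Right (\emph{MTR}) behave as queues and obey Kingman's heavy traffic formula. GS has no direction and is not a queue. We show that it obeys such a formula nevertheless. Let users and servers form independent stationary renewal processes, let capacities be i.i.d., and let the spacings and capacities have finite variances, not all zero. As the load tends to one, the ratio of the expected request distances under GS and MTR converges to an explicit constant $\kappa\approx0.4433$, whatever the distributions. At load one, the GS request distance has an $x^{-1/2}$ tail whose constant we determine. If one of the variances is infinite, the heavy traffic scaling fails. Under exponential moments, our formula for the mean has only a polylogarithmic additive error. The main tool is deterministic: GS acts on the cumulative supply-minus-demand path as a contraction in the supremum norm. This also gives an invariance principle for dependent stationary inputs that satisfy a functional central limit theorem and a second moment bound.
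\end{abstract}

\section{Introduction}
A provider that places servers along a road needs to know how far a request will travel, and how this depends on spare capacity and on the irregularity of supply and demand. Panigrahy et al.~\cite{P19} studied this question for renewal users and renewal servers with capacities. When requests travel only to the right, space plays the role of time and the network becomes a queue. For their policy MTR with unit capacities, they conjectured that in heavy traffic the expected request distance follows Kingman's formula, which involves only means and variances.

They also considered a bidirectional policy, GS, and found by simulation that it performs well. GS needs no central coordination, but it offers no queue to analyze. Whether a user obtains a server depends on competitors on both sides, and on their competitors in turn. It is therefore not clear that means and variances should determine its performance. In this paper we ask: \emph{does GS have a Kingman formula, and what fraction of the unidirectional request distance does it retain?}

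Let $\lambda$ be the user density, $\bar c$ the mean server capacity, $m$ the capacity per unit length and $\delta=m-\lambda$ the spare capacity. Let $v_Y,v_X,v_C$ be the squared coefficients of variation of the inter-user distance, the inter-server distance and the capacity. Put
\begin{equation}\label{eq:const}
v=v_Y+\bar c\,(v_X+v_C),\qquad E_1(u)=\int_u^\infty \frac{e^{-t}}{t}\,dt,\qquad
\kappa=4\int_0^\infty\sinh^2\!\Big(\frac{E_1(u)}4\Big)du .
\end{equation}
Numerically, $\kappa\approx0.4433$. Write $D$ for the request distance of a typical user under GS. Our contributions are as follows.
\begin{enumerate}
\item A contraction property of GS on the line (Theorem~\ref{th:contract}). It lets us compare two stationary networks through their supply-minus-demand paths (Theorem~\ref{th:compare}).
\item An invariance principle for the tail of $D$. It assumes stationarity, a functional central limit theorem and a second moment bound, but no independence (Theorem~\ref{th:inv}).
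\item Explicit formulas for independent renewal users and servers with i.i.d.\ capacities, when $0<v<\infty$ (Theorems~\ref{th:main} and~\ref{th:rate}).
\begin{itemize}
\item As $\delta\downarrow0$, $\E[D]\sim\kappa\,v/(2\delta)$, which is asymptotically $\kappa$ times the expected request distance under MTR.
\item At $\delta=0$, $\P(D>x)\sim e^{-\gamma/2}\sqrt{v/(8\lambda x)}$ as $x\to\infty$, where $\gamma$ is Euler's constant.
\item Under exponential moments, the errors are $O(\log^2(1/\delta))$ and $O(x^{-1}\log x)$ respectively.
\end{itemize}
\item A converse for the same model: if $v=\infty$, then $\delta\,\E[D]\to\infty$ (Proposition~\ref{pr:nec}).
\end{enumerate}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} sets up the model. Section~\ref{sec:cont} proves the contraction property. Section~\ref{sec:poi} computes a Poisson reference model, which identifies the constants. Section~\ref{sec:gen} proves the main results, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:con} concludes. Three supporting proofs are in the Appendix.

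\section{Related Work}\label{sec:rel}
\noindent\textit{Stable Matching on the Line:} Stable matching goes back to \cite{GS62}. For two Poisson processes of equal density, Holroyd et al.~\cite{HPPS} proved $\E[D^{1/2}]=\infty$ and $\P(D>x)=O(x^{-1/2})$. Lemma~\ref{lm:block}(a) is a version of their counting argument. These bounds were extended to other matching rules in \cite{HJW}, and direction-dependent costs are studied in \cite{AG}. For Poisson densities $\lambda<\mu$, Abadi and Prabhakar~\cite{AP} proved $\E[D]\le(1+\ln\frac{\mu+\lambda}{\mu-\lambda})/(\mu-\lambda)$. A power law upper bound for the stable allocation of Lebesgue measure to renewal centers appears in \cite{HHP}. These works give bounds rather than asymptotic constants. We know of no earlier limit theorem for the GS request distance with general spacings or capacities.

\noindent\textit{Queues in Heavy Traffic:} Kingman's formula \cite{K62a} can be explained by the continuity of the reflection map in the supremum norm \cite{IW,Whitt}. Theorem~\ref{th:contract} plays the same role for GS. The MTR limit that we use for comparison is of this classical kind.

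\noindent\textit{Coarsening Models:} In the model of Bray, Derrida and Godr\`eche~\cite{BDG}, the shortest interval of a partition repeatedly merges with its two neighbors. For independent lengths it can be linearized exactly, and has universal limits \cite{GM,FRT}. Our Poisson calculation applies this linearization to the ``potential waves'' of \cite{AP}. For general spacings or capacities, consecutive lengths in a wave are dependent and that method no longer applies.

\noindent\textit{Morphological Filters:} Compositions of openings and closings of increasing size are known in signal processing as alternating sequential filters, sieves or LULU smoothers \cite{Serra,Bangham,AR}. Their monotonicity is standard. Our observation is that GS, with arbitrary capacities, is such a filter.

\section{Technical Preliminaries}\label{sec:pre}
\subsection{User and server spatial distributions}
A \emph{configuration} consists of disjoint locally finite sets $R,S\subset\R$ of users and servers, with integer capacities $c_s\ge1$. It is \emph{generic} if no user is equidistant from two servers and no server is equidistant from two users. Its \emph{path} $W$ is the right-continuous step function with $W(0)=0$ that jumps by $c_s$ at each server $s$ and by $-1$ at each user. For $t\ge0$ we have $W(t)=A(t)-U(t)$, where $A(t)$ is the capacity and $U(t)$ the number of users in $(0,t]$.

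A \emph{stationary network} is an almost surely generic random configuration with translation-invariant law, such that $\lambda=\E[U(1)]$ and $m=\E[A(1)]$ satisfy $0<\lambda\le m<\infty$. We put $\delta=m-\lambda$.

A \emph{renewal network} is the stationary version of the model of \cite{P19}. Users and servers are independent stationary renewal processes, with spacings $Y>0$ and $X>0$ of means $1/\lambda$ and $1/\mu$. Capacities are i.i.d.\ copies of $C$, independent of the locations, with mean $\bar c$. Thus $m=\mu\bar c$. Such a network is generic, since each process almost surely avoids the countably many points and midpoints of the other. We vary the load by varying $\lambda$, keeping the laws of $X$, $C$ and $\lambda Y$ fixed. When $v<\infty$, the functional central limit theorem for renewal-reward processes \cite[Sec.~7.4]{Whitt} applies to $W(t)-\delta t$, with variance parameter
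\begin{equation}\label{eq:sigma}
\sigma^2=\lambda v_Y+m\bar c\,(v_X+v_C).
\end{equation}
Note that $\sigma^2\to mv$ as $\lambda\uparrow m$. The letter $K$ denotes constants that may change from line to line.

\subsection{Allocation policies}
An allocation assigns each user at most one server, and each server $s$ at most $c_s$ users. Let $D(r)$ be the distance from user $r$ to its server, with $D(r)=\infty$ if it has none.
\begin{itemize}
\item \textbf{Gale-Shapley (GS):} In each round, pair every user and server that are mutually nearest among those present. Remove the paired users and the full servers, and repeat.
\item \textbf{Move to Right (MTR):} Taking users from left to right, give each the first available server on its right. For $\delta>0$, the number of requests crossing the origin in steady state is $Q=\sup_{t\le0}W(t)$. Little's law gives $\lambda\E[D^{M}]=\E[Q]$, where $D^M$ is the MTR request distance.
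\end{itemize}

\begin{define}
An allocation is \emph{$x$-stable} if its pairs have length at most $x$ and, for every user $r$ and server $s$ with $|r-s|\le x$, either $D(r)\le|r-s|$ or $s$ serves $c_s$ users within distance $|r-s|$. It is \emph{stable} if this holds with $x=\infty$.
\end{define}

The pairs of length at most $x$ in a stable allocation form an $x$-stable allocation.

For a finite generic configuration, the \emph{greedy scan} examines the user-server pairs of length at most $x$ in increasing order of length. It accepts a pair if the user is free and the server is not full. Pairs of equal length are disjoint, so their order is immaterial. The result is $x$-stable, and it is the only $x$-stable allocation. Indeed, by induction on length, stability forces each pair that the scan accepts and feasibility excludes each pair that it rejects.

\begin{lemma}\label{lm:stable}
In a stationary network, GS almost surely produces a stable allocation.
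\end{lemma}
\begin{proof} See Appendix~\ref{ap:stable}. \end{proof}

The GS request distance $D$ of a typical user is defined through
\[
T(x):=\lambda\P(D>x)=\E\,\#\{r\in R\cap(0,1]:D(r)>x\}.
\]
We also put $\beta(x)=\int_0^xT(y)\,dy$. The expected number of pairs of length at most $x$ that cross a given point is $\lambda\E[D;D\le x]$, which is at most $\beta(x)$.

\begin{lemma}\label{lm:block}
Consider a stable allocation and let $Z(y)=\max_{0\le u\le t\le y}(W(u)-W(t))$.
\begin{enumerate}
\item[(a)] At most $Z(y)$ users in $(0,y]$ have $D(r)>y$.
\item[(b)] If $r$ is allocated to $s>r$, then every server in $(r,s)$ is filled by users in $(r,s)$. Hence $W(s-)\le W(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $r\le r'$ be the first and last such users. By stability, each server between them is filled by users at least as close to it as both $r$ and $r'$. These users lie in $[r,r']$ and have request distance less than $y$. So the number in question is at most $W(r-)-W(r')$.

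(b) A server $s'\in(r,s)$ is filled by users closer to it than $r$, and these lie to the right of $r$. If one of them, $r'$, lay beyond $s$, then $|r'-s|<|r'-s'|<|r-s|$, and $(r',s)$ would violate stability.
\end{proof}

Since $\delta\ge0$, part (a) gives
\begin{equation}\label{eq:apriori}
T(y)\le\frac{\E[Z(y)]}{y},\qquad Z(y)\le\min\Big\{U(y),\;2\sup_{0\le t\le y}|W(t)-\delta t|\Big\}.
\end{equation}

\section{Continuity of Gale-Shapley Allocation}\label{sec:cont}
\subsection{Finite networks}
Consider a finite generic configuration in $(0,\infty)$. The users and capacity left over by the greedy scan up to length $x$ form the \emph{residual configuration at stage $x$}. Let $W^x$ be its path and $N_x$ its number of users.

\begin{lemma}\label{lm:one}
Deleting one user or one unit of capacity changes $N_x$ by at most one.
\end{lemma}
\begin{proof}
Run the two scans together. We claim that their residual configurations always differ by one unit at one location. This persists if both scans treat a pair alike. If only one accepts it, that scan held the extra unit at one end of the pair. Afterwards the other scan holds an extra unit at the other end.
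\end{proof}

This familiar bound charges for every point that is moved, so it cannot compare two different random networks. The next theorem charges only for the cumulative discrepancy.

\begin{theorem}\label{th:contract}
Let $W,\widetilde W$ be the paths of two finite generic configurations in $(0,\infty)$. For every $x>0$,
\[
\|W^x-\widetilde W^x\|_\infty\le\|W-\widetilde W\|_\infty .
\]
If both configurations lie in $(0,Lx]$ for an integer $L$, then $|N_x-\widetilde N_x|\le2L\,\|W-\widetilde W\|_\infty$.
\end{theorem}
\begin{proof}
For a right-continuous integer-valued step function $f$ and $\ell>0$, define the opening and the closing
\[
(\mathcal O_\ell f)(t)=\max_{t-\ell\le a\le t}\ \min_{a\le u\le a+\ell}f(u),\qquad \mathcal C_\ell f=-\mathcal O_\ell(-f).
\]
Both operators preserve pointwise order and commute with adding constants. Hence both are contractions in the supremum norm. The set $\{\mathcal O_\ell f\ge k\}$ is obtained from $\{f\ge k\}$ by deleting its components of length at most $\ell$.

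Let $f$ be the residual path after all pairs shorter than $\ell$ have been scanned. No residual user is then at distance less than $\ell$ from a residual server. A bounded component of $\{f\ge k\}$ starts at a residual server and ends at a residual user. So if its length is at most $\ell$, it is exactly $\ell$.

Conversely, suppose that $s$ is a residual server and $s+\ell$ a residual user. No residual point lies between them, so $f$ is constant on $[s,s+\ell)$ and lower on both sides. Since the jump at the user is $-1$, this interval is a component of $\{f\ge k\}$ for exactly one integer $k$. Therefore
\[
\mathcal O_\ell f=f-\sum_s\mathbf 1_{[s,s+\ell)},
\]
summed over all such $s$. This is the residual path after these pairs are accepted. In the same way, $\mathcal C_\ell$ then accepts the pairs of length $\ell$ whose user is on the left.

Let $\ell_1<\dots<\ell_n$ list all user-server distances up to $x$ that occur in either configuration. By induction, the single contraction
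$\mathcal C_{\ell_n}\mathcal O_{\ell_n}\cdots\mathcal C_{\ell_1}\mathcal O_{\ell_1}$
maps $W$ to $W^x$ and $\widetilde W$ to $\widetilde W^x$. This proves the first claim.

At stage $x$, no interval $((j-1)x,jx]$ contains both a residual user and a residual server. Hence
\[
N_x=\sum_{j=1}^L\big(W^x((j-1)x)-W^x(jx)\big)^+,
\]
and the second claim follows from the first.
\end{proof}

\subsection{Stationary networks}
\begin{theorem}\label{th:compare}
For two stationary networks, any coupling of their paths, any $x>0$ and any integer $L\ge1$,
\begin{equation}\label{eq:compare}
|T(x)-\widetilde T(x)|\le\frac2x\,\E\Big[\sup_{0\le t\le Lx}|W(t)-\widetilde W(t)|\Big]+\frac{2\big(\beta(x)+\widetilde\beta(x)\big)}{Lx}.
\end{equation}
\end{theorem}
\begin{proof}
Let $I=(0,Lx]$, and let $N_x$ refer to the first network restricted to $I$. In the GS allocation on the whole line, let $J$ pairs of length at most $x$ have exactly one end in $I$. Then $\E[J]\le2\beta(x)$.

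For each such pair, delete from the restricted configuration the user or the unit of capacity that it uses in $I$. The GS pairs of length at most $x$ with both ends in $I$ are $x$-stable for what remains, since a pair violating stability there would also violate it on the whole line. By uniqueness they are the output of the greedy scan. The users they leave free are exactly those in $I$ with $D(r)>x$. Lemma~\ref{lm:one} now gives
\[
\big|\,\#\{r\in R\cap I:D(r)>x\}-N_x\big|\le J,\qquad\text{so}\qquad \big|Lx\,T(x)-\E[N_x]\big|\le2\beta(x).
\]
The same holds for the second network. Apply Theorem~\ref{th:contract} to the two restrictions and divide by $Lx$.
\end{proof}

\section{Bidirectional Poisson Matching}\label{sec:poi}
By Theorem~\ref{th:compare}, one solvable model is enough to identify the limits.

\begin{lemma}\label{lm:poisson}
Let users and unit capacity servers be independent Poisson processes of densities $\lambda<\mu$. With $a=(\sqrt\mu-\sqrt\lambda)^2$ and $b=(\sqrt\mu+\sqrt\lambda)^2$,
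\[
T(x)=\delta\sinh^2G(x),\qquad G(x)=\tfrac14\big(E_1(ax)-E_1(bx)\big).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{ap:poisson}. \end{proof}

Define
\begin{equation}\label{eq:Psi}
\Psi(\theta)=\theta\sinh^2\!\Big(\frac{E_1(\theta^2/2)}4\Big)\ \ (\theta>0),\qquad \Psi(0)=\frac{e^{-\gamma/2}}{\sqrt8},\qquad
\Phi_{\delta,\sigma}(x)=\frac{\sigma}{\sqrt x}\,\Psi\Big(\frac{\delta\sqrt x}{\sigma}\Big).
\end{equation}
Since $E_1(u)=-\gamma-\log u+O(u)$ as $u\downarrow0$, the function $\Psi$ is continuous on $[0,\infty)$. It is also bounded. For $\delta>0$, a change of variables gives
\begin{equation}\label{eq:intPhi}
\Phi_{\delta,\sigma}(x)=\delta\sinh^2\!\Big(\tfrac14E_1\Big(\frac{\delta^2x}{2\sigma^2}\Big)\Big),\qquad\int_0^\infty\Phi_{\delta,\sigma}(x)\,dx=\frac{\kappa\sigma^2}{2\delta}.
\end{equation}

\begin{lemma}\label{lm:poiasy}
In the setting of Lemma~\ref{lm:poisson}, with $\sigma^2=\lambda+\mu$, we have $|T(x)-\Phi_{\delta,\sigma}(x)|\le\sigma^{-1}x^{-3/2}$ for all $x>0$.
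\end{lemma}
\begin{proof}
Put $a_0=\delta^2/(2\sigma^2)=ab/(a+b)$ and $G_0=E_1(a_0x)/4$. We have $b\ge\sigma^2$ and $0\le\log(a/a_0)\le a/b\le2a_0/\sigma^2$. Thus
\[
0\le G_0-G(x)\le\frac{a_0e^{-a_0x}}{2\sigma^2}+\frac1{4bx}\le\frac1{\sigma^2x}.
\]
The standard bound $E_1(u)\le\log(1+1/u)$ gives $\delta\sinh(2G_0)\le\delta/(2\sqrt{a_0x})\le\sigma/\sqrt x$. Now apply the mean value theorem to $\sinh^2$.
\end{proof}

\section{Bidirectional General Matching}\label{sec:gen}
\subsection{Stationary users and servers}
\begin{theorem}\label{th:inv}
Consider a sequence of stationary networks with bounded user densities, and let $x_n\to\infty$. Suppose that for some $\sigma>0$, $\theta\in[0,\infty)$ and $K<\infty$:
\begin{enumerate}
\item[(i)] $\delta_n\sqrt{x_n}\to\sigma\theta$;
\item[(ii)] the processes $x_n^{-1/2}\big(W_n(x_nt)-\delta_nx_nt\big)$, $t\ge0$, converge weakly to $\sigma B(t)$, where $B$ is a standard Brownian motion;
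\item[(iii)] $\E\big[\sup_{0\le t\le y}(W_n(t)-\delta_nt)^2\big]\le Ky$ for all $n$ and all $y\ge1$.
\end{enumerate}
Then $\sqrt{x_n}\,T_n(x_n)\to\sigma\Psi(\theta)$.
\end{theorem}
\begin{proof}
Let $\widetilde\delta_n=\max(\delta_n,1/x_n)$. For large $n$, take as the second network the Poisson network with densities $(\sigma^2\mp\widetilde\delta_n)/2$. It also satisfies (i)--(iii). By Lemma~\ref{lm:poiasy}, $\sqrt{x_n}\,\widetilde T_n(x_n)\to\sigma\Psi(\theta)$. By \eqref{eq:apriori}, (iii) and $T_n\le\lambda_n$, we have $\beta_n(x_n)+\widetilde\beta_n(x_n)\le K\sqrt{x_n}$.

Fix $L$. Both rescaled paths converge weakly to the continuous process $\sigma(\theta t+B(t))$. By Skorokhod's representation theorem, they can be coupled so that
\[
x_n^{-1/2}\sup_{0\le t\le Lx_n}|W_n(t)-\widetilde W_n(t)|\to0
\]
in probability. By (iii) this convergence also holds in mean. Theorem~\ref{th:compare} gives
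\[
\limsup_n\sqrt{x_n}\,|T_n(x_n)-\widetilde T_n(x_n)|\le K/L,
\]
with $K$ independent of $L$. Let $L\to\infty$.
\end{proof}

\subsection{Renewal users and servers}
To pass from the tail to the mean, we must control very long requests. We use the following estimate.

\begin{lemma}\label{lm:renewal}
Let $A^\circ(t)$ be the capacity in $(0,t]$ when the server renewal process is started from a renewal at $0$, and let $\Delta(t)=\sup_{0\le u\le t}|A^\circ(u)-mu|$. If $X$ and $C$ have finite variances, then the families
\[
\{\Delta(t)^2/t:\ t\ge1\}\qquad\text{and}\qquad\Big\{\varepsilon\sup_{t\ge0}\big(\Delta(t)-\varepsilon t\big):\ 0<\varepsilon\le1\Big\}
\]
are uniformly integrable. If $X$ and $C$ have finite exponential moments, then $\Delta(t)/\sqrt t$ and the second family are bounded in $L^4$.
\end{lemma}
\begin{proof} See Appendix~\ref{ap:renewal}. \end{proof}

Rescaling space shows that the lemma also applies to the users, uniformly in $\lambda\in[m/2,m]$. We write $\Delta_A$ and $\Delta_U$ for the two versions.

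\begin{theorem}\label{th:main}
Consider a renewal network with $0<v<\infty$.
\begin{enumerate}
\item[(a)] If $\lambda=m$, then
\[
\P(D>x)\sim e^{-\gamma/2}\sqrt{\frac{v}{8\lambda x}}\qquad(x\to\infty).
\]
\item[(b)] As $\lambda\uparrow m$, for each $y>0$,
\[
\frac\lambda\delta\,\P\Big(D>\frac y{\delta^2}\Big)\to\sinh^2\!\Big(\tfrac14E_1\Big(\frac{y}{2mv}\Big)\Big).
\]
\item[(c)] As $\lambda\uparrow m$,
\[
\E[D]\sim\kappa\,\frac{v_Y+\bar c\,(v_X+v_C)}{2(m-\lambda)}\qquad\text{and}\qquad\frac{\E[D]}{\E[D^M]}\to\kappa .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Parts (a) and (b).} Let $\eta_0$ be the location of the first server to the right of $0$, and $C_0$ its capacity. Then $\E[\eta_0]=\mu\E[X^2]/2<\infty$, and
\[
\sup_{0\le u\le t}|A(u)-mu|\le C_0+m\min(\eta_0,t)+\Delta_A(t),
\]
where $\Delta_A$ refers to the process restarted at $\eta_0$. A similar bound holds for the users. Since $\min(\eta_0,t)^2/t\le\eta_0$, Lemma~\ref{lm:renewal} shows that
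\begin{equation}\label{eq:ui}
\Big\{t^{-1}\sup_{0\le u\le t}(W(u)-\delta u)^2:\ t\ge1,\ \lambda\in[m/2,m]\Big\}\ \text{ is uniformly integrable.}
\end{equation}
This gives condition (iii) of Theorem~\ref{th:inv}. Condition (ii) holds with $\sigma^2=mv$ by \eqref{eq:sigma}. Taking $\theta=0$ proves (a), and taking $x=y/\delta^2$ proves (b). By \eqref{eq:apriori} we also have $T(x)\le K/\sqrt x$ for all $x>0$. In particular, every user is allocated.

\emph{Long requests.} Put $\ell=\delta^{-2}$ and $Z=Z(\ell)$. Let $\eta$ be the distance from $\ell$ to the next server. Restart the server and user processes at their first points beyond $\ell$, and define from them
\[
H=\sup_{t\ge0}\big(\Delta_A(t)+\Delta_U(t)-\delta t/2\big).
\]
Then $H$ is independent of $(Z,\eta)$, and $\delta H$ is uniformly integrable by Lemma~\ref{lm:renewal}. The interval $(\ell,\ell+t]$ contains capacity at least $m(t-\eta)-\Delta_A(t)$ and at most $1+\lambda t+\Delta_U(t)$ users. Therefore
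\begin{equation}\label{eq:drift}
W(\ell+t)-W(\ell)\ge\delta t/2-m\eta-1-H\qquad(t\ge0).
\end{equation}

Suppose that a user $r\in(0,\ell]$ is allocated to $s>\ell$. Lemma~\ref{lm:block}(b) gives $W(s-)\le W(r)\le W(\ell)+Z$. Together with \eqref{eq:drift}, this yields
\[
\frac{D(r)}\ell\le\frac s\ell\le V+2m\delta\eta,\qquad V:=1+2\delta(Z+1+H).
\]
Let $M\ge1$. By Lemma~\ref{lm:block}(a), at most $Z$ users in $(0,\ell]$ have $D(r)>M\ell$. The law of the network is invariant under reflection, so leftward and rightward requests contribute equally to $\lambda\E[(D-M\ell)^+]$. Hence
\begin{equation}\label{eq:tail}
\delta\int_{M\ell}^\infty T(x)\,dx\le2\,\E\big[\delta Z\,(V-M)^+\big]+4m\delta^2\,\E[Z\eta].
\end{equation}

By \eqref{eq:apriori} and \eqref{eq:ui}, $(\delta Z)^2$ is uniformly integrable. So is $\delta Z\cdot\delta H$, as its factors are independent and uniformly integrable. Thus $\delta ZV$ is uniformly integrable and $V$ is tight. The first term in \eqref{eq:tail} therefore tends to $0$ as $M\to\infty$, uniformly in small $\delta$.

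For the second term, note that $Z\le U(\ell)$, that $U(\ell)$ is independent of $\eta$, and that $\eta$ has the fixed integrable law of $\eta_0$. Hence
\[
\E[Z\eta]\le\|Z\|_2\,\|\min(\eta,\ell)\|_2+\lambda\ell\,\E[\eta;\eta>\ell]=O(\sqrt\ell)\,o(\sqrt\ell)+o(\ell)=o(\ell).
\]
So the second term in \eqref{eq:tail} tends to $0$ with $\delta$.

\emph{The mean under GS.} By (b), the bound $T(x)\le K/\sqrt x$ and dominated convergence,
\[
\delta\int_0^{M\ell}T(x)\,dx\to\int_0^M\sinh^2\!\Big(\tfrac14E_1\Big(\frac y{2mv}\Big)\Big)dy .
\]
Letting $M\to\infty$ and using \eqref{eq:tail}, we obtain $\delta\lambda\E[D]\to\kappa mv/2$.

\emph{The mean under MTR.} By reflection and stationarity, $Q$ has the law of $\sup_{t\ge0}(W(\ell)-W(\ell+t))$. By \eqref{eq:drift}, this supremum is at most $m\eta+1+H$, and only $t\le2(m\eta+1+H)/\delta$ can contribute to it. The first fact makes $\delta Q$ uniformly integrable. The second confines $t/\ell$ to a tight range, so the functional central limit theorem gives $\delta Q\Rightarrow\sup_{t\ge0}(\sqrt{mv}\,B(t)-t)$. This limit is exponential with mean $mv/2$. Hence $\delta\lambda\E[D^M]\to mv/2$, which completes (c).
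\end{proof}

\subsection{Error bounds}
Theorem~\ref{th:compare} is quantitative, so a better coupling gives a rate. We use the strong approximation theorem for renewal-reward processes \cite{CDH,BS}. If $X$ and $C$ have finite exponential moments, then $A^\circ$ can be coupled with a standard Brownian motion $B$ so that
\begin{equation}\label{eq:kmt}
\P\Big(\sup_{0\le u\le t}|A^\circ(u)-mu-\sigma_AB(u)|>K\log t+y\Big)\le Ke^{-y/K}\qquad(t\ge2,\ y>0),
\end{equation}
where $\sigma_A^2=m\bar c\,(v_X+v_C)$.

\begin{theorem}\label{th:rate}
Consider a renewal network with $v>0$ in which $X$, $Y$ and $C$ have finite exponential moments. Let $\sigma$ be given by \eqref{eq:sigma}. There are $K,\delta_0>0$ such that, for all $0\le\delta\le\delta_0$ and $x\ge2$,
\[
\big|\lambda\P(D>x)-\Phi_{\delta,\sigma}(x)\big|\le K\,\frac{\log x}{x}.
\]
Moreover, $\E[D]=\kappa v/(2\delta)+O(\log^2(1/\delta))$ as $\delta\downarrow0$.
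\end{theorem}
\begin{proof}
Apply \eqref{eq:kmt} to the server process restarted at $\eta_0$, and precede its Brownian motion by an independent Brownian piece of duration $\eta_0$. The initial piece adds an error of bounded mean. Do the same for the users. Since the two processes are independent, we obtain a standard Brownian motion $B$ with
\[
\E\Big[\sup_{0\le u\le t}|W(u)-\delta u-\sigma B(u)|\Big]\le K\log t\qquad(t\ge2),
\]
uniformly in small $\delta$.

Let $\delta>0$. The same bound holds for the Poisson network with densities $(\sigma^2\mp\delta)/2$. Couple the two networks through $B$, and use \eqref{eq:compare} with $L=\lceil\sqrt x\,\rceil$. As $\beta(x)+\widetilde\beta(x)\le K\sqrt x$, the right side is at most $Kx^{-1}\log x$. Lemma~\ref{lm:poiasy} then gives the first claim. If $\delta=0$, give the Poisson network spare capacity $\widetilde\delta>0$. This adds at most $2L\widetilde\delta$ to the bound, and we let $\widetilde\delta\downarrow0$.

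For the mean, split $\int_0^\infty(T-\Phi_{\delta,\sigma})$ at $2$ and $\delta^{-3}$. The first part is $O(1)$ and the second is $O(\log^2(1/\delta))$. Beyond $\delta^{-3}$, the integral of $\Phi_{\delta,\sigma}$ is $o(1)$ by \eqref{eq:intPhi}. For $T$, use \eqref{eq:tail} with $M=1/\delta$. Now $\delta Z$, $V$ and $\eta$ are bounded in $L^4$, and $(V-M)^+\le\delta V^2$. So the right side of \eqref{eq:tail} is $O(\delta)$, and this part is $O(1)$. The claim follows from \eqref{eq:intPhi} and $\sigma^2/\lambda=v+O(\delta)$.
\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{Necessity of finite variances}
\begin{proposition}\label{pr:nec}
In a renewal network with $v=\infty$, $\delta\,\E[D]\to\infty$ as $\lambda\uparrow m$. The value $\E[D]=\infty$ is allowed.
\end{proposition}
\begin{proof}
At least $-W(t)$ users in $(0,t]$ are not served inside $(0,t]$. Hence
\[
2\lambda\E[D]\ge\E[(-W(t))^+]\ge\tfrac12\E|W(t)-\delta t|-\delta t .
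\]
Take $t=\delta^{-2}$. It suffices to show that $\E|W(t)-\delta t|/\sqrt t\to\infty$. Let $N(t)$ count the servers in $(0,t]$. By independence and Jensen's inequality, $\E|W(t)-\delta t|$ is at least each of $\E|U(t)-\lambda t|$, $\E|A(t)-mt|$ and $\bar c\,\E|N(t)-\mu t|$.

We use a result of Esseen~\cite{Esseen}: for fixed $K$, a sum of $n$ i.i.d.\ variables of infinite variance lies in an interval of length $K\sqrt n$ with probability $o(1)$, uniformly over such intervals. If $v_C=\infty$, apply this to $A(t)$ given $N(t)$.

If $v_X=\infty$, consider the event $|N(t)-\mu t|\le K\sqrt t$. By the law of large numbers, outside an event of probability $o(1)$ it forces server number $\lfloor\mu t-K\sqrt t\rfloor$ to lie within $3K\sqrt t/\mu$ of $t$. So it has probability $o(1)$ for every $K$. The case $v_Y=\infty$ is identical.
\end{proof}

\subsection{Sensitivity to placement and capacity}
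By Theorem~\ref{th:main}(c), irregular server spacing and irregular capacity are interchangeable in heavy traffic, and each weighs $\bar c$ times as much as irregular user spacing. The experiments in \cite{P19} show an asymmetry in the same direction for MTR with capacity two. Table~\ref{tb} lists some special cases. With Poisson users and unit capacities, spacing the servers evenly halves the GS request distance in heavy traffic.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Users & Servers & Capacity & $\lim\delta\,\E[D^M]$ & $\lim\delta\,\E[D]$\\ \hline
Poisson & Poisson & $c$ & $(1+c)/2$ & $\kappa(1+c)/2$\\
Poisson & Deterministic & $c$ & $1/2$ & $\kappa/2$\\
Poisson & Hyperexponential, $v_X=4$ & $2$ & $9/2$ & $9\kappa/2$\\
Hyperexponential, $v_Y=4$ & Poisson & $2$ & $3$ & $3\kappa$\\ \hline
\end{tabular}
\caption{Heavy traffic limits given by Theorem~\ref{th:main}.}\label{tb}
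\end{table}

The proof also shows where the mean comes from. For each $y>0$, a fraction of order $\delta$ of the users travel farther than $y/\delta^2$. As $y\downarrow0$, these users account for all of the limiting mean.

\section{Conclusion}\label{sec:con}
We showed that GS on the line is a contraction of the supply-minus-demand path, and used this to derive its heavy traffic behavior. For renewal networks with finite variances, not all zero, GS retains the same fraction $\kappa$ of the MTR request distance for all distributions of spacing and capacity. Our formulas for general inputs are asymptotic. We have not found the exact law of $D$ at a fixed load for such inputs, nor the limits that replace ours when a variance is infinite.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lm:stable}}\label{ap:stable}
Call a point \emph{remaining} if it is never removed. We first show that users and servers cannot both remain. Suppose they do with positive probability, and condition on this invariant event. Each type then remains arbitrarily far in both directions. No remaining user and server are mutually nearest among the remaining points, since the other points near them disappear in finitely many rounds and they would then be paired.

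Start from a remaining point $z_0$, and let $z_{i+1}$ be the nearest remaining point of the type opposite to $z_i$. The step lengths strictly decrease. If the sequence changed direction, some $z_{i+2}$ would lie between $z_i$ and $z_{i+1}$, and then $z_{i+1}$ and $z_{i+2}$ would be mutually nearest. So the sequence is monotone, say increasing.

Then $z_1,z_2,\dots$ are the left ends of consecutive maximal runs of remaining points of one type. The left ends of all runs form a stationary point process of finite intensity, so under its Palm measure the spacings form a stationary sequence. By Poincar\'e recurrence, such a sequence cannot be eventually strictly decreasing. This is a contradiction.

Now suppose $D(r)>|r-s|$. If $r$ is allocated in some round, then $s$ was removed earlier. If $r$ is never allocated, then $s$ does not remain. In both cases $s$ was filled while $r$ was present, and hence by users closer than $r$. \hfill$\square$

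\subsection{Proof of Lemma~\ref{lm:poisson}}\label{ap:poisson}
\subsubsection{Levels}
Let level $k$ consist of the points at which $W$ crosses $k-\frac12$. These are the potential waves of \cite{AP}. As $\delta>0$, each level is finite. Its points alternate in type, beginning and ending with a server. With unit capacities, the proof of Lemma~\ref{lm:block}(b) is symmetric in the two types and the two directions. So the points between two partners are matched among themselves, and partners belong to the same level. GS restricted to a level is stable, and is therefore given by the greedy scan of that level.

Put $\rho=\lambda/\mu$, and let $f$ be the density of the distance that $W$ takes to rise by one. Conditioning on the first jump shows that its Laplace transform $\hat f(p)$ is the smaller root of
\begin{equation}\label{eq:bp}
\lambda\hat f^2-(\lambda+\mu+p)\hat f+\mu=0 .
\end{equation}
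Exchanging $\lambda$ and $\mu$ shows that a fall by one has the defective density $\rho f$. Seen from a typical user, the gaps of its level on either side are independent. They have densities $f,\rho f,f,\dots$, and the level ends at each server with probability $1-\rho$.

A \emph{word} $w$ is a finite, possibly empty, sequence of positive gaps. We regard it as a configuration of alternating points, of total length $|w|$. Let $h=\sqrt\rho f$, and consider the finite measure $\nu=\sum_{n\ge0}h^{\otimes n}$ on words. For $\nu$-almost every word, all distances between its points are distinct. Call a word even or odd according to its number of gaps. Summing over the position of the typical user in its level gives
\begin{equation}\label{eq:words}
\P(D>x)=\frac{(1-\rho)^2}{\rho}\int_{\text{even}}N_x\,d\nu,\qquad \nu(\text{even})=\frac1{1-\rho},
\end{equation}
where even words begin with a server.

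\subsubsection{Cutting a word}
An \emph{$x$-block} is an odd word whose residual points at stage $x$ are exactly its two ends. Its length exceeds $x$. An \emph{$x$-cap} is an even word whose only residual point is a specified end. Let $q_x$ and $e_x$ be the $\nu$-masses of blocks and caps. By reversal, $e_x$ is the same for either end, and $e_x\ge1$ because of the empty word.

We claim that the residual points of a word are $z_0<\dots<z_k$ if and only if cutting at these points gives $k$ blocks between two caps.

For necessity, no accepted pair straddles a residual point $z$, since one of its ends would violate stability with $z$. So the allocation splits into $x$-stable allocations of the pieces, and uniqueness applies.

For sufficiency, take the union of the allocations of the pieces. Consider a user and a server within distance $x$ that share no piece. Blocks are longer than $x$, so exactly one $z_i$ lies between them. One of the two has type opposite to $z_i$ and shares a piece with it. By stability in that piece, this point is matched no farther away than $z_i$. Hence the union is $x$-stable, and the claim follows.

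Consequently, the even words with $j$ residual users have mass $e_x^2q_x^{2j}$. These masses sum to $1/(1-\rho)$, so $q_x<1$, and \eqref{eq:words} gives
\begin{equation}\label{eq:q}
T(x)=\delta\,\frac{q_x^2}{1-q_x^2}.
\end{equation}

\subsubsection{Evolution of blocks}
Call a word \emph{primitive} if it is an $x$-block for some $x$. It is then a block exactly for $x\in[\tau(w),|w|)$. Here $\tau(w)$ is the length of its last accepted interior pair, and $\tau(w)=0$ for a single gap. The lengths of primitive words have an integrable density $g$ under $\nu$.

Apply the cutting claim just before stage $t$. It shows that, outside a null set, a word is primitive with $\tau(w)=t>0$ if and only if $w=w_1w_2w_3$, where $w_2$ is primitive of length $t$ and $w_1,w_3$ are $t$-blocks. This decomposition is unique.

For $p\ge0$, let $\varphi(x)$ be the $\nu$-integral of $e^{-p|w|}$ over $x$-blocks. Adding the blocks created by stage $x$ and subtracting those destroyed, we get
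\[
\varphi(x)=\hat h(p)-\int_0^xe^{-pt}g(t)\big(1-\varphi(t)^2\big)\,dt .
\]
We have $0\le\varphi(x)\le q_x<1$, and $\varphi(x)\to0$ as $x\to\infty$ because $\nu$ is finite. As in \cite{BDG,GM}, it follows that
\begin{equation}\label{eq:artanh}
\operatorname{artanh}\varphi(x)=\int_x^\infty e^{-pt}g(t)\,dt .
\end{equation}
By \eqref{eq:bp}, $\hat h+1/\hat h=(\lambda+\mu+p)/\sqrt{\lambda\mu}$. Setting $x=0$ in \eqref{eq:artanh} therefore gives
\[
\hat g(p)=\frac14\log\frac{\hat h+1/\hat h+2}{\hat h+1/\hat h-2}=\frac14\log\frac{p+b}{p+a},\qquad\text{so}\qquad g(t)=\frac{e^{-at}-e^{-bt}}{4t}.
\]
Setting $p=0$ in \eqref{eq:artanh} gives $q_x=\tanh G(x)$. Substitute this in \eqref{eq:q}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lm:renewal}}\label{ap:renewal}
Let $P_j'$ and $P_j''$ be the centered partial sums of the capacities and the spacings, and put $\Gamma_n=\max_{j\le n}(|P_j'|+|P_j''|)$. Let $n(t)$ be the index of the first server beyond $t$. It is a stopping time, and $\E[n(t)^2]\le Kt^2$ for $t\ge1$ \cite{Gut}. Comparing $A^\circ(u)$ with $mu$ between consecutive servers gives
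\[
\Delta(t)\le K(1+\Gamma_{n(t)}),\qquad t\ge(n(t)-1)/\mu-\Gamma_{n(t)}.
\]
It therefore suffices to prove the corresponding claims, for $P=P'$ and $P=P''$ and any fixed $c>0$, about
\[
\xi_t=t^{-1/2}\max_{j\le n(t)}|P_j|\qquad\text{and}\qquad\zeta_\varepsilon=\varepsilon\sup_{j\ge0}\big(|P_j|-c\varepsilon j\big).
\]

Suppose first that the increments have a finite exponential moment. The Burkholder and Doob inequalities give $\E[\xi_t^4]\le K\,\E[n(t)^2]/t^2\le K$; see \cite[Ch.~1]{Gut}. For a small constant $c'>0$, the processes $\exp(c'\varepsilon(\pm P_j-c\varepsilon j))$ are supermartingales for all $\varepsilon\le1$. Hence $\P(\zeta_\varepsilon>y)\le2e^{-c'y}$. This proves the $L^4$ bounds.

With finite variance only, write each increment as a bounded centered variable plus a centered variable of arbitrarily small variance $\omega$, and share the drift $c\varepsilon$ equally between them. The bounded part is covered by the previous paragraph. For the other part, Doob's inequality and Wald's identity give $\E[\xi_t^2]\le4\omega\,\E[n(t)]/t\le K\omega$. Kingman's bound \cite{K62b} states that a centered walk with increment variance $\omega$ satisfies $\E[\sup_j(P_j-dj)]\le\omega/(2d)$ for $d>0$. It gives $\E[\zeta_\varepsilon]\le K\omega$. As $\omega$ is arbitrary, $\xi_t^2$ and $\zeta_\varepsilon$ are uniformly integrable. \hfill$\square$

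\begin{thebibliography}{99}
\bibitem{P19} N.~K. Panigrahy, P.~Basu, P.~Nain, D.~Towsley, A.~Swami, K.~S. Chan and K.~K. Leung. Resource allocation in one-dimensional distributed service networks. arXiv:1901.02414, 2019. Extended version: arXiv:2011.04893.
\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{Amer. Math. Monthly} 69, 1962.
\bibitem{HPPS} A.~E. Holroyd, R.~Pemantle, Y.~Peres and O.~Schramm. Poisson matching. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45, 2009.
\bibitem{HJW} A.~E. Holroyd, S.~Janson and J.~W\"astlund. Minimal matchings of point processes. \emph{Probab. Theory Related Fields} 184, 2022.
\bibitem{AG} O.~Angel and N.~Gadhiwala. Unbalanced minimal matchings for measurable scale invariant costs on $\R^d$. arXiv:2609.19426, 2026.
\bibitem{AP} H.~K. Abadi and B.~Prabhakar. Stable matchings in metric spaces: modeling real-world preferences using proximity. arXiv:1710.05262, 2017.
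\bibitem{HHP} C.~Hoffman, A.~E. Holroyd and Y.~Peres. Tail bounds for the stable marriage of Poisson and Lebesgue. \emph{Canad. J. Math.} 61, 2009.
\bibitem{K62a} J.~F.~C. Kingman. On queues in heavy traffic. \emph{J. Roy. Statist. Soc. B} 24, 1962.
\bibitem{IW} D.~L. Iglehart and W.~Whitt. Multiple channel queues in heavy traffic I. \emph{Adv. Appl. Probab.} 2, 1970.
\bibitem{Whitt} W.~Whitt. \emph{Stochastic-Process Limits}. Springer, 2002.
\bibitem{BDG} A.~J. Bray, B.~Derrida and C.~Godr\`eche. Non-trivial algebraic decay in a soluble model of coarsening. \emph{Europhys. Lett.} 27, 1994.
\bibitem{GM} T.~Gallay and A.~Mielke. Convergence results for a coarsening model using global linearization. \emph{J. Nonlinear Sci.} 13, 2003.
\bibitem{FRT} A.~Faggionato, C.~Roberto and C.~Toninelli. Universality for one-dimensional hierarchical coalescence processes with double and triple merges. \emph{Ann. Appl. Probab.} 24, 2014.
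\bibitem{Serra} J.~Serra, editor. \emph{Image Analysis and Mathematical Morphology, Vol.~2}. Academic Press, 1988.
\bibitem{Bangham} J.~A. Bangham, P.~Chardaire, C.~J. Pye and P.~D. Ling. Multiscale nonlinear decomposition: the sieve decomposition theorem. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 18, 1996.
\bibitem{AR} R.~Anguelov and C.~Rohwer. LULU operators for functions of continuous argument. arXiv:0711.1944, 2007.
\bibitem{CDH} M.~Cs\"org\H{o}, P.~Deheuvels and L.~Horv\'ath. An approximation of stopped sums with applications in queueing theory. \emph{Adv. Appl. Probab.} 19, 1987.
\bibitem{BS} E.~Bashtova and A.~Shashkin. Strong Gaussian approximation for cumulative processes. \emph{Stochastic Process. Appl.} 150, 2022.
\bibitem{Esseen} C.~G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 1968.
\bibitem{Gut} A.~Gut. \emph{Stopped Random Walks}, 2nd edition. Springer, 2009.
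\bibitem{K62b} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 1962.
\end{thebibliography}
\end{document}
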